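# Proper Learnability of DNF Formulas Ends at $(\log n)^{1/2+o(1)}$ Terms under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** DNF formulas with $\sqrt{\log n}$ terms are properly learnable in polynomial time from membership and equivalence queries. Pillaipakkamnatt and Raghavan gave evidence that formulas with $(\log n)^c$ terms are not, for some constant $c$. We show that under the Satisfiability Hypothesis of Stearns and Hunt this is so for every $c>1/2$, which determines the exponent. The result holds even if a $k$-term target may be learned with hypotheses of $k^{2-\delta}$ terms, for any fixed $\delta>0$. Under the randomized form of the hypothesis, it also holds for PAC learning with membership queries under the uniform distribution. The proofs rest on a reduction that turns a 3CNF formula with $N$ clauses into a function that has an $N^{1/2+\epsilon}$-term DNF formula if the input is satisfiable, and needs more than $N^{1-\epsilon}$ terms otherwise.

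**Keywords:** exact learning, PAC learning, proper learning, DNF minimization

## 1. Introduction

### 1.1. The limit of proper learnability

A proper learner for $k$-term DNF formulas must use $k$-term DNF formulas as its hypotheses. How fast can $k$ grow with the number $n$ of variables before proper learning in polynomial time becomes impossible? Pillaipakkamnatt and Raghavan (1996) asked this question for Angluin's (1988) model of membership and equivalence queries. Bshouty, Goldman, Hancock and Matar (1996) showed that $k=\sqrt{\log n}$ is attainable.

More terms can be handled if properness is dropped. Blum and Rudich (1995) learn in time $\mathrm{poly}(n,2^k)$, and Alman, Nadimpalli, Patel and Servedio (2025) in time $\mathrm{poly}(n)2^{\tilde O(\sqrt k)}$.

### 1.2. Earlier negative results

The main theorem of Pillaipakkamnatt and Raghavan (their Theorem 5) turns a proper learner for $\kappa(n)$-term formulas into an algorithm for exact cover. On instances of size $N$, its running time is polynomial in $N+\kappa^{-1}(O(N))$. They deduce that $(\log n)^c$ terms are out of reach for some constant $c$, unless NP has subexponential algorithms. Exact cover can be solved in time $2^{O(N)}$, so their argument gives nothing for $c\le1$.

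Hellerstein and Raghavan (2005) proved an unconditional lower bound on queries for $c>3$. They also showed that polynomially many membership and proper equivalence queries suffice for $\log n$ terms when time is not counted. Feldman (2009) proved that general DNF formulas cannot be PAC learned with DNF hypotheses and membership queries unless NP = RP. Approximating the smallest DNF formula for a truth table is also hard (Feldman, 2009; Allender et al., 2008), even within a factor $d^{1-\epsilon}$ for $d$ variables (Khot & Saket, 2008). To our knowledge, no earlier result excludes polynomial-time proper learning for any $c$ with $1/2<c\le1$.

### 1.3. Our results

Call a learner *$\delta$-proper* if its hypotheses for $k$-term targets are DNF formulas with at most $k^{2-\delta}$ terms. Proper learners are $1$-proper. The Satisfiability Hypothesis (SH) says that, for every $\epsilon>0$, 3SAT with $N$ clauses cannot be solved in time $2^{O(N^{1-\epsilon})}$. We prove the following for every fixed $0<\delta\le1$.

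1. A polynomial-time $\delta$-proper exact learner for $\kappa(n)$-term formulas solves 3SAT in time polynomial in $N+\kappa^{-1}(N^{1/2+\epsilon})$, for every $\epsilon>0$ (Theorem 4).
2. Under SH, $(\log n)^c$-term formulas have a polynomial-time $\delta$-proper exact learner **if and only if $c\le1/2$** (Corollary 1). Moreover, no $\delta$-proper exact learner runs in time $\mathrm{poly}(n)2^{k^{2-\delta}}$ (Corollary 2).
3. Under randomized SH, both negative results in item 2 hold for PAC learning with membership queries under the uniform distribution (Theorem 5).
4. Under SH, time $2^{O(d^{2-\delta})}$ does not suffice to tell whether a truth table on $d$ variables has a $d$-term formula or needs more than $d^{2-\delta}$ terms. Both occurrences of the exponent 2 are optimal (Corollary 3).

Section 2 gives definitions. Section 3 shows how a suitable reduction yields lower bounds for learning. Section 4 constructs the reduction and treats the exact model, and Section 5 treats the PAC model.

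## 2. Definitions and Terminology

### 2.1. Preliminaries

We write $[b]=\{1,\dots,b\}$, and $\log$ has base 2. A *$k$-term DNF formula* is a disjunction of at most $k$ conjunctions of literals. For a nondecreasing unbounded function $\kappa$, let $\kappa^{-1}(x)$ be the least $n$ with $\kappa(n)\ge x$.

SH is due to Stearns and Hunt (1990). *Randomized SH* makes the same assertion for bounded-error algorithms. The form stated above is equivalent to the original one (MIT Hardness Group, 2026, Lemma 2.1). That paper also discusses the recent refutations of the Exponential Time Hypothesis, which are consistent with SH.

The reduction uses two known results. The first is the quasilinear PCP theorem (Ben-Sasson & Sudan, 2008; Dinur, 2007), in its bounded-occurrence form.

**FACT 1.** *There are constants $\gamma>0$ and $\Delta$ and a polynomial-time map from 3CNF formulas $\varphi$ with $N$ clauses to 3CNF formulas $\psi_0$ with $N(\log N)^{O(1)}$ clauses, in which each variable occurs in at most $\Delta$ clauses. If $\varphi$ is satisfiable, so is $\psi_0$. Otherwise every assignment falsifies at least a $\gamma$ fraction of the clauses of $\psi_0$.*

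The second is the quasilinear Cook–Levin theorem (Cook, 1988; Gurevich & Shelah, 1989; Robson, 1991).

**FACT 2.** *Fix a deterministic random-access machine with logarithmic cost. Given an input length and a time bound $B$ at least that length, one can construct in time $\mathrm{poly}(B)$ a CNF formula with $B(\log B)^{O(1)}$ variables and clauses, whose variables include the input bits. An input extends to a satisfying assignment exactly when the machine accepts it within time $B$. In that case an extension can be computed in time $\mathrm{poly}(B)$.*

### 2.2. Models of learning

The learner receives $n$ and $k$. The target is a function $f$ of $n$ variables that has a $k$-term DNF formula. A *membership query* asks for a value $f(x)$. An *equivalence query* presents a hypothesis $h$. The answer is "Yes" if $h\equiv f$, and otherwise any assignment on which they differ. An *exact learner* is a deterministic algorithm that uses these queries and outputs a hypothesis equivalent to $f$.

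A *uniform PAC learner* is randomized and also receives an error parameter $\rho$. It uses membership queries and uniformly random labeled examples. With probability at least $3/4$, it outputs a hypothesis that differs from $f$ on at most a $\rho$ fraction of assignments. Any learner in Valiant's (1984) distribution-free model with membership queries is such a learner.

### 2.3. Proper learning

The bound $k^{2-\delta}$ applies to the equivalence queries and to the output. A learner *for $\kappa(n)$-term formulas* need only work when $k\le\kappa(n)$. Polynomial time means time polynomial in $n$ and $k$, and also in $1/\rho$ in the PAC model.

Pillaipakkamnatt and Raghavan allow no more terms in a hypothesis than the target requires. Their proper learners are therefore $\delta$-proper for all $0<\delta\le1$.

## 3. General Techniques

We use a version with a gap of the testability technique of Pillaipakkamnatt and Raghavan (1996), which builds on Aizenstein, Hellerstein and Pitt (1992).

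**Definition 1.** Let $\epsilon>0$ be rational, and put $k(N)=\lceil N^{1/2+\epsilon}\rceil$. An *$\epsilon$-reduction* consists of two polynomial-time algorithms. The first maps each 3CNF formula $\varphi$ with $N$ clauses, for $N$ sufficiently large, to a circuit for a function $f_\varphi$ of $d\le k(N)$ variables. The second is called the *tester*. They satisfy:

1. If $\varphi$ is satisfiable, then $f_\varphi$ has a $k(N)$-term DNF formula.
2. If $\varphi$ is unsatisfiable and $h$ is a DNF formula with at most $N^{1-\epsilon}$ terms, then the tester, given $\varphi$ and $h$, outputs an assignment on which $h$ and $f_\varphi$ differ.

In the next two theorems, assume that an $\epsilon$-reduction exists with $\epsilon\le\delta/6$. Put $k=k(N)$, and let integers $n\ge k$ and $B$ be given. Since $(2-\delta)(1/2+\epsilon)<1-\epsilon$, for large $N$ we have

$$k^{2-\delta}\le N^{1-\epsilon}. \tag{1}$$

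**THEOREM 1.** *If a $\delta$-proper exact learner takes time at most $B$ on parameters $(n,k)$, then satisfiability of 3CNF formulas with $N$ clauses can be decided in time $\mathrm{poly}(N,n,B)$.*

**Proof:** Regard $f_\varphi$ as a function of $n$ variables by adding irrelevant ones. Run the learner, answering membership queries with the circuit. Reject if it exceeds time $B$ or presents anything other than a DNF formula with at most $k^{2-\delta}$ terms.

When it presents a hypothesis, set the added variables to 0 and run the tester. Accept if the tester fails to produce an assignment on which the hypothesis and $f_\varphi$ differ. Otherwise reject if this was the final hypothesis, and return the assignment, padded with zeros, if it was a query.

If $\varphi$ is unsatisfiable, the tester always succeeds by (1), so we reject. If $\varphi$ is satisfiable, the learner receives legal answers about a $k$-term target. Unless we accept earlier, it outputs a correct hypothesis in time, and then we accept. ■

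**THEOREM 2.** *If a $\delta$-proper uniform PAC learner takes time at most $B$ on parameters $(n,k)$ and $\rho=2^{-k-2}$, then satisfiability of 3CNF formulas with $N$ clauses can be decided with bounded error in time $\mathrm{poly}(N,n,B,2^k)$.*

**Proof:** Run the learner on the padded target, enforcing the same bounds on time and hypothesis size. In its output, fix the added variables at random. Accept if the resulting formula agrees with $f_\varphi$ on all $2^d$ assignments.

By (1), an unsatisfiable formula is never accepted. For a satisfiable one, the learner achieves error $\rho$ with probability at least $3/4$. When it does, the expected number of disagreements is at most $2^d\rho\le1/4$. We thus accept with probability at least $9/16$, and two independent runs suffice. ■

## 4. Proper Exact Learnability of $k$-term DNF Formulas

**THEOREM 3.** *For every rational $\epsilon>0$ there is an $\epsilon$-reduction.*

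The idea is as follows, ignoring small powers of $N$. An assignment is encoded by $N$ short labels, and each label is hashed into an alphabet of size $\sqrt N$. The intended DNF formula has one term for each hash value. This term names the $\sqrt N$ positions whose labels have that value.

An arbitrary formula with far fewer than $N$ terms gives a short list of labels at most positions. If $\varphi$ is unsatisfiable, such lists can be refuted by looking at very few positions. The refutation is short enough to be checked by $\sqrt N$ clauses, so it can be made part of the input to $f_\varphi$. There it produces an assignment that the formula misclassifies.

The proof occupies Sections 4.1–4.6. Decoding a small cover into lists is standard in hardness proofs for set cover (Lund & Yannakakis, 1994). Soundness against lists is studied by Barto and Kozik (2022).

### 4.1. Parameters

Fix an integer $u\ge2$, to be chosen in terms of $\epsilon$, and put $p=u^2$ and $m=2p$. Throughout, $N$ is sufficiently large in terms of $u$. The constant in an exponent $O(u)$ is absolute. Other constants may depend on $u$.

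Let $\psi_0$ be given by Fact 1, with $M_0$ clauses. Repeating literals if necessary, give every clause exactly three. Let $b$ be the least integer with $b^m\ge3\max(N,M_0)$, and let $\psi$ consist of $\lfloor b^m/(3M_0)\rfloor$ variable-disjoint copies of $\psi_0$. It has the same gap $\gamma$, and its number $M$ of clauses satisfies

$$b^m/6\le M\le b^m/3,\qquad\text{where}\qquad N\le b^m\le N(\log N)^{O(1)}. \tag{2}$$

Adding unused variables, identify the variables of $\psi$ with the points of the grid $[b]^m$. Define

$$A=b^p,\quad K=\lfloor A/5\rfloor,\quad \eta=\frac{\gamma}{48m\Delta},\quad s_0=\lceil\log A\rceil,\quad w=\lceil8s_0/\eta\rceil,\quad e=1+ws_0,$$

$$\beta=be^{m-1},\quad r=m\Big\lceil\tfrac2\gamma\ln(4mb^{2m})\Big\rceil,\quad T=m(3r)^{m-1},\quad \lambda=\lceil m\log b\rceil+1.$$

Let $q$ be a prime between $4ub^u(u+\beta)$ and twice that number. Put $\mathbb F=\mathbb F_q$, $\Sigma=\mathbb F^u$ and $Q=q^u$. The numbers $s_0,w,e,r,T,\lambda$ are polylogarithmic in $b$. In particular,

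$$w,\ T\le b,\qquad \beta\le b^2,\qquad b^u\le q\le b^{u+2},\qquad A\le Q\le Ab^{2u}. \tag{3}$$

We regard $[b]$ as a subset of $\mathbb F$.

### 4.2. Separating polynomials by their derivatives

The *$s$-jet* of a polynomial $F$ at $\xi$ is $(F(\xi),F'(\xi),\dots,F^{(s-1)}(\xi))$. The jet of a tuple of polynomials is the tuple of their jets.

The next claim is a variant of the expansion theorem of Kalev and Ta-Shma (2022), which builds on Guruswami, Umans and Vadhan (2009). The proof follows their method. We include it because we need tuples and a restricted set of evaluation points.

**CLAIM 1.** *Let $s,\theta,D$ be positive integers with $\theta,D\le q$. Let $S$ be a set of at most $\theta^s/2$ tuples, all of the same length, of polynomials over $\mathbb F$ of degree less than $D$. For every $\Xi\subseteq\mathbb F$,*

$$\sum_{\xi\in\Xi}\#\{s\text{-jets at }\xi\text{ of members of }S\}\ \ge\ |S|\,(|\Xi|-2s\theta D).$$

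**Proof:** Choose a basis of an extension field of $\mathbb F$ whose degree is the length of the tuples. Each tuple then becomes one polynomial over that field. This identification respects differentiation and evaluation at points of $\mathbb F$. By induction on $|S|$, it suffices to find, in a nonempty $S$, a member whose jet differs from those of all other members at all but $2s\theta D$ points.

Consider polynomials $R(X,Y_0,\dots,Y_{s-1})$ over the extension field, of degree less than $s\theta D$ in $X$ and less than $\theta$ in each $Y_i$. They form a space of dimension $s\theta D\cdot\theta^s\ge2s\theta D|S|$. For $F\in S$, the polynomial $R[F]=R(X,F,F',\dots,F^{(s-1)})$ has degree at most $2s\theta D-2$. So $R[F]=0$ imposes fewer than $2s\theta D$ linear conditions, and some nonzero $R$ has $R[F]=0$ for all $F\in S$.

Take such an $R$ of least total degree in the $Y_i$. It must involve some $Y_i$; let $Y_a$ be the last. The derivative $R_a=\partial R/\partial Y_a$ is nonzero because $\theta\le q$. By minimality, $R_a[F]\ne0$ for some $F\in S$. This polynomial has fewer than $2s\theta D$ roots.

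Let $\xi$ not be a root, and suppose that $G\in S\setminus\{F\}$ has the same jet as $F$ at $\xi$. Since $D\le q$, the order $\nu$ of the zero of $G-F$ at $\xi$ satisfies $s\le\nu<q$. For $i\le a$, the polynomial $H_i=(G-F)^{(i)}$ then has order exactly $\nu-i\ge1$ at $\xi$.

Expand $R[G]-R[F]$ in powers of $H_0,\dots,H_a$. The summand $R_a[F]H_a$ has order exactly $\nu-a$. Every other summand is a multiple of $H_a^2$ or of some $H_i$ with $i<a$, and so has larger order. This contradicts $R[G]=R[F]=0$. □

### 4.3. Labels and walks

We use a tensor encoding with one label for each axis-parallel line, in the tradition of Babai, Fortnow and Lund (1991).

Given $y\in\mathbb F^b$, pad it with zeros and cut it into the coefficient vectors of $w$ polynomials of degree less than $\lceil b/w\rceil$. For $\xi\in[b]$, let $E_\xi(y)\in\mathbb F^e$ consist of $y_\xi$, followed by the $s_0$-jets of these polynomials at $\xi$. Each $E_\xi$ is linear.

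A *line in direction $i$* is a set of $b$ grid points that agree outside coordinate $i$. A *label* for it is an element of

$$(\mathbb F^e)^{\otimes(i-1)}\otimes\mathbb F^b\otimes(\mathbb F^e)^{\otimes(m-i)},$$

that is, an array of $\beta$ field elements. The *trace* of the label at a point $x$ of the line is the element of $(\mathbb F^e)^{\otimes m}$ obtained by applying $E_{x_i}$ to factor $i$. Its *value* at $x$ is entry $(1,\dots,1)$ of the trace.

An assignment $\alpha:[b]^m\to\{0,1\}$ is an element of $(\mathbb F^b)^{\otimes m}$. The *$\alpha$-label* of the line through $x$ in direction $i$ is obtained by applying $E_{x_j}$ to factor $j$ of $\alpha$ for every $j\ne i$. The $\alpha$-labels of all lines through $x$ have the same trace $(E_{x_1}\otimes\dots\otimes E_{x_m})\alpha$ at $x$, and their value there is $\alpha(x)$.

A *list system* gives each line $\ell$ a possibly empty set $\Lambda(\ell)$ of at most $A/2$ labels. A *candidate* is a pair $(\ell,y)$ with $y\in\Lambda(\ell)$. A *flag* is a triple $(\ell,y,x)$, where $(\ell,y)$ is a candidate and $x\in\ell$. It is *shared* if another label in $\Lambda(\ell)$ has the same trace at $x$.

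**CLAIM 2.** *At most $2\eta b|\Lambda(\ell)|$ flags on a line $\ell$ are shared.*

**Proof:** A label consists of $e^{m-1}$ vectors in $\mathbb F^b$. It is thus determined by a tuple of polynomials of degree less than $D=\lceil b/w\rceil\le2b/w$, and its traces contain the jets of this tuple. Apply Claim 1 with $s=s_0$, $\theta=2$ and $\Xi=[b]$. Since $4s_0D\le\eta b$, the $b|\Lambda(\ell)|$ flags give at least $(1-\eta)b|\Lambda(\ell)|$ distinct pairs (point, trace). A pair that comes from $i\ge2$ flags contributes $i-1\ge i/2$ to the deficit. □

The *route* from a line $\ell$ to a point $z$ is the following sequence $\ell^1,x^1,\dots,\ell^m,x^m$. Start with $\ell^1=\ell$. Let $x^j$ be the point of $\ell^j$ that agrees with $z$ in the direction of $\ell^j$. Let $\ell^{j+1}$ be the line through $x^j$ in the cyclically next direction. Each direction is used once, so $x^m=z$.

The *walk* from a candidate $(\ell,y)$ to $z$ follows this route, starting with $y^1=y$. At step $j<m$ it looks for labels in $\Lambda(\ell^{j+1})$ that have the same trace at $x^j$ as $y^j$.

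- If there is none, the walk *dies*.
- If there are several, it *stalls*.
- If there is exactly one, that label is $y^{j+1}$.

A walk that reaches $y^m$ *returns* the value of $y^m$ at $z$.

A clause of $\psi$ *refutes* a candidate if one of the walks to its three variables dies, or if all three return values and none of these satisfies its literal. A value outside $\{0,1\}$ satisfies no literal.

**CLAIM 3.** *If $\varphi$ is unsatisfiable, then every list system with at least one candidate has a candidate refuted by at least $\gamma M/2$ clauses.*

**Proof:** Choose a direction with the largest number $C$ of candidates. Walk from a uniformly random candidate in that direction to an independent, uniformly random point $z$. Say that the walk reaches a flag *cleanly* if its earlier flags $(\ell^j,y^j,x^j)$ are all unshared.

We first show that at each step, each flag is reached cleanly with probability at most $1/(bC)$. This is clear at step 1. An unshared flag $(\ell^j,y^j,x^j)$ is determined by any continuation $(\ell^{j+1},y^{j+1},x^j)$, since the continuation gives the point, the previous direction and the trace. So at most $b$ unshared flags lead to a given candidate at step $j+1$. By induction, that candidate is reached through unshared flags with probability at most $1/C$. The point $x^{j+1}$ depends on a coordinate of $z$ not yet used, so it is uniform on $\ell^{j+1}$. This completes the induction.

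A walk that stalls must cleanly reach a flag that is either shared, or unshared with several continuations. By Claim 2, each direction has at most $2\eta bC$ flags of the first kind. Choosing a continuation maps the flags of the second kind injectively to shared flags of the next direction, so there are at most $2\eta bC$ of these too. The walk therefore stalls with probability at most $4m\eta$.

Fix a candidate whose walk stalls for at most $4m\eta b^m$ points $z$. Let $\alpha(z)=1$ if its walk to $z$ returns 1, and $\alpha(z)=0$ otherwise. At least $\gamma M$ clauses are false under $\alpha$. By (2), at most $4m\eta b^m\Delta\le\gamma M/2$ clauses contain a variable whose walk stalls. Each remaining false clause refutes the candidate. □

### 4.4. Short refutations

Let $\mathcal L$ be a nonempty set of lines with lists. A *refutation on $\mathcal L$* orders all the candidates on these lines and gives a clause for each, subject to two conditions:

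1. The routes from the candidate's line to the variables of its clause use only lines of $\mathcal L$.
2. The clause refutes the candidate once all earlier candidates have been deleted.

**CLAIM 4.** *If there is a refutation on $\mathcal L$ and $\alpha$ satisfies $\psi$, then the $\alpha$-label of some $\ell\in\mathcal L$ is not in $\Lambda(\ell)$.*

**Proof:** Otherwise, consider the first candidate in the order that is the $\alpha$-label of its line. At its turn, all $\alpha$-labels on $\mathcal L$ are still present. Each of its three walks therefore either stalls, or follows $\alpha$-labels and returns the value of $\alpha$. Since $\alpha$ satisfies the clause, the clause does not refute it. □

**CLAIM 5.** *Suppose $\varphi$ is unsatisfiable. Given a list system and a set $\mathcal H$ of at most $b^{m-2}$ lines, one can find in polynomial time a nonempty set $\mathcal L$ of at most $T$ lines, disjoint from $\mathcal H$, and a refutation on $\mathcal L$ that uses at most $r$ different clauses.*

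**Proof:** Delete all candidates one at a time, using Claim 3. Call a clause *good* for a candidate if it refutes the candidate at the time of deletion. Each candidate has at least $\gamma M/2$ good clauses, and there are at most $b^{2m}$ candidates.

Sample $r$ clauses independently and uniformly, in $m$ groups of equal size. The expected number of pairs (candidate, group) for which the group has no good clause is at most

$$mb^{2m}(1-\gamma/2)^{r/m}\le1/4.$$

A *pattern* consists of a direction $i$ and, for each coordinate $j\ne i$, a sample number in $[r]$ and a position in $[3]$. Coordinates with the same sample number must have the same position. The pattern defines a line in direction $i$: coordinate $j$ is copied from the variable at the chosen position of the chosen sample. There are at most $T$ patterns. Let $\mathcal L$ be the set of their lines.

By (2), the variable at a fixed position of a random clause equals a given point with probability at most $6\Delta b^{-m}$. Any $a$ of its coordinates thus take given values with probability at most $6\Delta b^{-a}$. By independence of the samples, a fixed pattern defines a given line with probability at most $(6\Delta/b)^{m-1}$. The expected number of patterns with lines in $\mathcal H$ is at most $T(6\Delta)^{m-1}/b\le1/4$.

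So some choice of samples has no bad pair and no bad pattern. The method of conditional expectations finds one in polynomial time. Indeed, the conditional probability for a pair is an explicit product, and a pattern depends on at most $m-1$ samples, whose outcomes can be enumerated.

Keep the deletion order on the candidates of $\mathcal L$. For each of them, fix a pattern for its line, and choose a good clause from a group that the pattern does not use. Each line on a route to one of the variables of this clause takes its fixed coordinates from the original line and from that one variable. It is therefore defined by a pattern and lies in $\mathcal L$. The walks consequently see the same lists as in the original deletion process, and the clause refutes the candidate. □

### 4.5. Hash values and certificates

A polynomial $F$ over $\mathbb F$ of degree less than $u+\beta$ *carries* the label formed by its coefficients of $X^u,\dots,X^{u+\beta-1}$. Let $J=[\beta]\times\mathbb F$. For $j=(i,\xi)\in J$, define the hash value

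$$g_j(F)=\text{the }u\text{-jet at }\xi\text{ of }(F\bmod X^{u+i})\ \in\Sigma.$$

For a family $Z=(Z_j)_{j\in J}$ of subsets of $\Sigma$, let $\Lambda[Z]$ be the set of labels carried by those $F$ that have $g_j(F)\in Z_j$ for all $j$. Hashing parts of a message in order to speed up its recovery is a known device; see Ngo, Porat and Rudra (2011).

**CLAIM 6.** *If $|Z_j|\le K$ for all $j$, then $|\Lambda[Z]|\le A/2$, and $\Lambda[Z]$ can be computed in time $Ab^{O(u)}$.*

**Proof:** Let $S_i$ be the set of polynomials of degree less than $u+i$ that meet the conditions indexed by $(i',\xi)$ with $i'\le i$. Then $|S_0|=Q$.

Suppose that $i\ge1$ and $S_i$ has $2K+1$ distinct members. Since $2K+1\le A/2$, Claim 1 applies to them with $s=u$, $\theta=b^u$, $D=u+\beta$ and $\Xi=\mathbb F$. It gives $qK\ge(2K+1)q/2$, which is false. Thus $|S_i|\le2K\le A/2$ for $i\ge1$.

To compute $S_i$, try all $q$ values of the next coefficient for each member of $S_{i-1}$, and check the $q$ new conditions. The total time is $Qq^2b^{O(1)}=Ab^{O(u)}$. The labels are read from $S_\beta$. □

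There are $mb^{m-1}\le A^2$ lines. Give them distinct names $(\sigma,\pi)$, with a *slot* $\sigma\in[A]$ and an *address* $\pi\in[b]^p$. Put $I=[T]\times J$, so that $|I|\le b^{u+5}$ by (3). For each $\iota\in I$, introduce the following Boolean *main variables*:

$$V_{\iota,v}\quad(v\in\Sigma),\qquad W_{\iota,\sigma,a,i}\quad(\sigma\in[A],\ a\in[p],\ i\in[b]).$$

A *certificate* consists of:

1. Lines $\ell_1,\dots,\ell_T$, with repetitions allowed.
2. For each distinct line $\ell$ among them, a family $Z(\ell)=(Z_j(\ell))_{j\in J}$ of subsets of $\Sigma$ of size at most $K$.
3. A sequence of $r$ clauses of $\psi$, and a refutation on these lines, with lists $\Lambda[Z(\ell)]$, that uses only these clauses.
4. A *status*, which is 0, 1 or *live*, for each main variable.

The statuses must be as follows. Let $\iota=(\tau,j)$, and let $\ell_\tau$ have name $(\sigma,\pi)$.

- $V_{\iota,v}$ has status 0 if $v\in Z_j(\ell_\tau)$, and is live otherwise.
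- $W_{\iota,\sigma,a,i}$ is live if $i=\pi_a$, and has status 0 otherwise.
- $W_{\iota,\sigma',a,i}$ has status 1 for all $\sigma'\ne\sigma$.

**CLAIM 7.** *One can construct in polynomial time a CNF formula $\Phi$ with $Ab^{O(u)}$ variables and clauses whose satisfying assignments all encode certificates, with each status in two designated variables. Given any certificate, a satisfying assignment encoding it can be computed in polynomial time.*

**Proof:** A certificate can be written in a fixed number $Ab^{O(u)}$ of bits. A random-access machine can check everything in time $Ab^{O(u)}$, except that the $r$ clauses belong to $\psi$. It computes the lists by Claim 6. For each of the given lines and each point on it, it keeps the undeleted labels in a balanced search tree, ordered by trace. Each of the at most $TA/2$ candidates then costs $b^{O(1)}$ time for its walks and its deletion. Apply Fact 2 to this machine.

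The formula $\psi$ is too long to give to the machine, so we look up its clauses with wide clauses. Arrange the clauses of $\psi$ in an $A\times A$ table, with repetitions. Accompany each of the $r$ clauses by vectors $U,U'\in\{0,1\}^A$ that select a row and a column. The machine checks that each vector has exactly one 1.

Let $Y$ be one of the $O(\log b)$ bits describing the clause. Let $C_i$ be the set of columns in which the corresponding bit of the entry in row $i$ is 1. For every $i\in[A]$, add

$$\neg U_i\vee\neg Y\vee\bigvee_{i'\in C_i}U'_{i'}\qquad\text{and}\qquad\neg U_i\vee Y\vee\bigvee_{i'\notin C_i}U'_{i'}.$$

These force $Y$ to agree with the selected entry. In all, they add $O(rA\log b)$ clauses. □

### 4.6. The function $f_\varphi$

Divide the main variables into *switches* $(\iota,a)$, with $\iota\in I$ and $0\le a\le p$. Switch $(\iota,0)$ contains all $V_{\iota,v}$. For $a\ge1$, switch $(\iota,a)$ contains all $W_{\iota,\sigma,a,i}$. Under any certificate every switch has a live variable, since $K<Q$.

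We will force the live variables of each switch to have a common value. The auxiliary variables that enforce this must not reveal that value to a term. We hide it by additive secret sharing, as in the private circuits of Ishai, Sahai and Wagner (2003).

Let $P$ be the least power of 2 with $P\ge p+2$. For each *layer* $\mu\in[\lambda]$, introduce the following *hidden quantities* in $\mathbb Z_P$: a *share* $c^\mu_{\iota,a}$ for each switch, and a *running sum* $S^\mu_X$ for each main variable $X$. Represent each hidden quantity as the sum of two elements of $\mathbb Z_P$, each written in $\log P$ Boolean variables of its own. Fix $\iota_0\in I$ and impose these constraints.

- **(C1)** For all $\mu$ and $\iota$, $\ \sum_{a=0}^pc^\mu_{\iota,a}=\sum_{a=0}^pc^\mu_{\iota_0,a}$.
- **(C2)** If $X$ is live and lies in switch $(\iota,a)$, then $S_X^\mu=S_X^{\mu-1}+c^\mu_{\iota,a}$ for all $\mu$, where $S_X^0=0$. Also $S_X^\lambda=X$, where $X$ is read as 0 or 1 in $\mathbb Z_P$.
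- **(C3)** If $X$ has status 0 or 1, then $X$ equals its status.

Each single equation, with its condition on the status, involves a constant number of Boolean variables. It can therefore be written with a constant number of clauses. Let $\Psi$ be the conjunction of $\Phi$ and these clauses. It has $Ab^{O(u)}$ variables and clauses.

The *value* of a switch is the sum of its $\lambda$ shares. Suppose $\Psi$ holds. By (C2), every live variable equals the value of its switch, so every switch has value 0 or 1. By (C1) and $P\ge p+2$, the number of switches $(\iota,a)$ with value 1 is the same for every $\iota$. Hence

$$\text{either all switches have value 1, or every }\iota\text{ has a switch }(\iota,a)\text{ of value 0.} \tag{4}$$

Define, on the variables of $\Psi$,

$$f_\varphi=\neg\Psi\ \vee\ (\text{all switches have value 1}).$$

A circuit for $f_\varphi$ can be built in polynomial time. Making unwanted assignments positive and covering them with extra terms is also a feature of the reductions of Allender et al. (2008) and Feldman (2009).

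**CLAIM 8.** *If $\varphi$ is satisfiable, then $f_\varphi$ has a DNF formula with $Ab^{O(u)}$ terms.*

**Proof:** Let $\alpha$ satisfy $\psi$. For each line $\ell$, let $F_\ell$ carry the $\alpha$-label of $\ell$, with its $u$ lowest coefficients chosen independently and uniformly. Taking the $u$-jet at a point is a bijection from polynomials of degree less than $u$ to $\Sigma$. So for fixed $j$, the values $g_j(F_\ell)$ are independent and uniform.

A slot has at most $A\le Q$ lines. For fixed $j$, $\sigma$ and $v$, the probability that at least $b$ lines of slot $\sigma$ have $g_j(F_\ell)=v$ is at most $\binom AbQ^{-b}\le1/b!$. There are only $\mathrm{poly}(b)$ such triples. We can therefore fix the $F_\ell$ so that this never happens.

For each $\iota=(\tau,j)$ and $v\in\Sigma$, form $b$ terms of the shape

$$V_{\iota,v}\wedge\bigwedge_{\sigma\in[A]}\ \bigwedge_{a\in[p]}W_{\iota,\sigma,a,\pi^\sigma_a}. \tag{5}$$

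Each such term chooses one address $\pi^\sigma$ in every slot. Make the choices so that every line with $g_j(F_\ell)=v$ has its address chosen, in its slot, by at least one of the $b$ terms. Our formula consists of these $|I|Qb$ terms and the negations of the clauses of $\Psi$. It is correct wherever $\Psi$ fails, so assume that $\Psi$ holds.

Suppose some switch has value 0. By (4), every $\iota=(\tau,j)$ has a switch $(\iota,a)$ of value 0. If $a=0$, all $V_{\iota,v}$ are 0. If $a\ge1$ and $\sigma$ is the slot of $\ell_\tau$, all $W_{\iota,\sigma,a,i}$ are 0. So every term (5) is false.

Suppose all switches have value 1. By Claim 4, the $\alpha$-label of some $\ell_\tau$ is not in $\Lambda[Z(\ell_\tau)]$. Hence $v=g_j(F_{\ell_\tau})\notin Z_j(\ell_\tau)$ for some $j$. Take a term (5) for $\iota=(\tau,j)$ and $v$ that chooses the address of $\ell_\tau$ in its slot. Each of its variables is live or has status 1, so the term is true. □

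**CLAIM 9.** *If $\varphi$ is unsatisfiable and $h$ is a DNF formula with at most $b^{m-u-8}$ terms, then an assignment on which $h$ and $f_\varphi$ differ can be found in polynomial time.*

**Proof:** A term *touches* a hidden quantity if it has a literal on one of the Boolean variables representing it. A term is *narrow* if it touches fewer than $\lambda$ hidden quantities, and *wide* otherwise.

*Reading lists from $h$.* Call each of the sets $\{V_{\iota,v}:v\in\Sigma\}$ and $\{W_{\iota,\sigma,a,i}:i\in[b]\}$ a *bank*, and fix an order on each bank. A narrow term *marks* a main variable $X$ if it touches a running sum of $X$, or if $X$ is the first variable of its bank that occurs unnegated in the term. It marks at most $\lambda$ variables in each bank.

Let $\ell$ have name $(\sigma,\pi)$. A narrow term *proposes* $(\ell,j,v)$ if, for some $\tau$ and with $\iota=(\tau,j)$, it marks $V_{\iota,v}$ and marks $W_{\iota,\sigma,a,\pi_a}$ for every $a\in[p]$. One term proposes at most $|I|A\lambda^{p+1}$ triples.

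Let $Z_j(\ell)$ be the set of all $v$ such that some narrow term of $h$ proposes $(\ell,j,v)$. Let $\mathcal H$ be the set of lines with $|Z_j(\ell)|>K$ for some $j$. Since $K+1\ge A/5$ and $5\lambda^{p+1}\le b$,

$$|\mathcal H|\le b^{m-u-8}\cdot5|I|\lambda^{p+1}\le b^{m-2}.$$

Give the lines of $\mathcal H$ empty lists, and give every other line $\ell$ the list $\Lambda[Z(\ell)]$. By Claim 6 this is a list system. Claim 5 now provides a certificate whose lines lie outside $\mathcal H$ and whose sets are exactly these $Z_j(\ell)$.

*A positive assignment.* Satisfy $\Phi$ with this certificate. Set all shares of layer 1 to 1 and all other shares to 0. Set the live variables and their running sums to 1. Set the other main variables to their statuses and their running sums to 0. Then $\Psi$ holds and all switches have value 1.

Split each hidden quantity into two summands uniformly and independently. Each summand is uniform in $\mathbb Z_P$, so each of its bits is unbiased. A wide term has literals on $\lambda$ different hidden quantities, and is therefore true with probability at most $2^{-\lambda}<b^{-m}$. The expected number of true wide terms is less than 1. Fixing the splittings one at a time by conditional expectations, we obtain an assignment $\omega$ with $f_\varphi(\omega)=1$ that falsifies every wide term.

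If $h(\omega)=0$, output $\omega$. Otherwise some narrow term $t$ is true at $\omega$.

*A negative assignment.* For every $\iota=(\tau,j)$ there is a switch $(\iota,a_\iota)$ in which $t$ marks no live variable. If not, $t$ would mark a live $V_{\iota,v}$, as well as the unique live variable of each switch $(\iota,a)$ with $a\ge1$. It would then propose $(\ell_\tau,j,v)$. This gives $v\in Z_j(\ell_\tau)$, contradicting the liveness of $V_{\iota,v}$.

The term $t$ thus touches no running sum of a live variable of $(\iota,a_\iota)$. It also has no literal on such a variable. To see this, note that these variables lie in one bank, and are exactly the variables of that bank that equal 1 at $\omega$. A literal of $t$ on one of them would have to be unnegated. The first variable of the bank that is unnegated in $t$ would then be marked and true at $\omega$, hence marked and live.

Since $t$ is narrow, there is a layer $\mu$ in which it touches no share. Make the following changes for every $\iota$. Subtract 1 from $c^\mu_{\iota,a_\iota}$. For each live variable $X$ of that switch, subtract 1 from $S_X^\mu,\dots,S_X^\lambda$ and set $X$ to 0. Call the result $\omega'$.

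No variable of $t$ has changed, so $h(\omega')=1$. All sums in (C1) for layer $\mu$ have decreased by 1, and $\Phi$, (C2) and (C3) still hold. So $\omega'$ satisfies $\Psi$ and has a switch of value 0. Thus $f_\varphi(\omega')=0$, and we output $\omega'$. □

We can now finish the proof of Theorem 3. The number of variables of $f_\varphi$, and the number of terms in Claim 8, are at most

$$Ab^{O(u)}=(b^m)^{1/2+O(1/u)}.$$

The bound in Claim 9 is $(b^m)^{1-(u+8)/(2u^2)}$. By (2), a large enough constant $u$ makes the former at most $N^{1/2+\epsilon}$ and the latter at least $N^{1-\epsilon}$. The tester is the algorithm of Claim 9, which halts without output if one of its steps cannot be carried out. ■

### 4.7. Consequences

**THEOREM 4.** *Let $\kappa$ be a nondecreasing, unbounded, integer-valued function computable in time $\mathrm{poly}(n)$, and let $0<\delta\le1$. Suppose that $\kappa(n)$-term DNF formulas have a polynomial-time $\delta$-proper exact learner. Then, for every $\epsilon>0$, 3SAT with $N$ clauses can be solved in time*

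$$\mathrm{poly}\big(N+\kappa^{-1}(N^{1/2+\epsilon})\big).$$

**Proof:** We may decrease $\epsilon$ so that it is rational and at most $\delta/6$. Put $k=k(N)$, and find $n=\max(k,\kappa^{-1}(k))$ by linear search. Then $k\le\kappa(n)$, so the learner takes time $\mathrm{poly}(n)$. Apply Theorems 1 and 3. ■

**COROLLARY 1.** *Let $0<\delta\le1$ and $a,c>0$. If 3SAT cannot be solved in time $2^{O(N^a)}$ and $c>1/(2a)$, then $(\log n)^c$-term DNF formulas have no polynomial-time $\delta$-proper exact learner. Under SH, they have such a learner if and only if $c\le1/2$.*

**Proof:** For the first statement, we may decrease $c$ to a rational number above $1/(2a)$. With $\kappa(n)=\lfloor\lfloor\log n\rfloor^c\rfloor$, Theorem 4 gives time $2^{O(N^{(1/2+\epsilon)/c})}$. For small $\epsilon$ we have $(1/2+\epsilon)/c<a$.

Under SH every $a<1$ is available, which covers all $c>1/2$. For $c\le1/2$, use the polynomial-time proper learner for $\sqrt{\log n}$-term formulas of Bshouty et al. (1996). □

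**COROLLARY 2.** *Under SH, for every $0<\delta\le1$, no $\delta$-proper exact learner for $k$-term DNF formulas runs in time $\mathrm{poly}(n)2^{k^{2-\delta}}$.*

**Proof:** Apply Theorems 1 and 3 with $n=k$. By (1), 3SAT would be solved in time $2^{O(N^{1-\epsilon})}$. □

**COROLLARY 3.** *Assume SH, and let $0<\delta<1$. No algorithm running in time $2^{O(d^{2-\delta})}$ distinguishes truth tables on $d$ variables that have a $d$-term DNF formula from those that need more than $d^{2-\delta}$ terms.*

**Proof:** Use Theorem 3 with $\epsilon\le\delta/6$. Pad $f_\varphi$ to exactly $d=k(N)$ variables, which does not change the least number of terms, and write out its truth table. By (1), the algorithm would decide $\varphi$ in time $2^{O(N^{1-\epsilon})}$. □

Neither occurrence of the exponent 2 in Corollary 3 can be increased. There are $3^d$ terms, so exhaustive search over sets of at most $d$ terms takes time $2^{O(d^2)}$. If a $d$-term formula exists, the greedy set cover algorithm finds one with $O(d^2)$ terms in time $2^{O(d)}$.

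## 5. Proper PAC Learnability of $k$-term DNF Formulas

The function $f_\varphi$ has at most $k$ variables, so error $2^{-k-2}$ under the uniform distribution is enough to identify it. No special distribution is needed.

**THEOREM 5.** *Assume randomized SH, and let $0<\delta\le1$.*

1. *For every $c>1/2$, $(\log n)^c$-term DNF formulas have no polynomial-time $\delta$-proper uniform PAC learner.*
2. *No $\delta$-proper uniform PAC learner for $k$-term DNF formulas runs in time $\mathrm{poly}(n,1/\rho)2^{k^{2-\delta}}$.*

**Proof:** For part 1, we may assume that $c$ is rational and at most 1. Choose a rational $\epsilon\le\delta/6$ with $0<\epsilon<c-1/2$. Apply Theorems 2 and 3 with $n=2^{\lceil k^{1/c}\rceil}$. Both $n$ and $1/\rho$ are $2^{O(k^{1/c})}$, so 3SAT is solved with bounded error in time $2^{O(N^{(1/2+\epsilon)/c})}$. This contradicts randomized SH.

For part 2, take $n=k$. By (1), the running time is $2^{O(N^{1-\epsilon})}$. ■

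## 6. Conclusions

Under SH, the exponent in the limit of proper learnability is exactly $1/2$. Allowing hypotheses with $k^{2-\delta}$ terms does not move it. If SH fails, Theorem 4 still converts lower bounds for 3SAT into lower bounds for learning, with $N^{1/2+\epsilon}$ in place of the linear dependence in the theorem of Pillaipakkamnatt and Raghavan.

Three questions remain.

1. Our results do not decide whether $\sqrt{\log n}$ can be improved by a factor $(\log n)^{o(1)}$.
2. We have shown the quadratic bound on hypothesis size to be optimal only for truth tables whose number of variables is comparable to $k$. Targets with many more relevant variables might allow a larger gap.
3. Theorem 5 uses error $2^{-O(k)}$. This is at least inverse polynomial in $n$ when $k\le\log n$, but the theorem says nothing about constant error under the uniform distribution.
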